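# Stale Forward–Backward Messages Can Escape Spurious Maxima of Hidden Markov Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a hidden Markov model (HMM) often has many local maxima. The partial E step of Sidrow et al. (2023) saves computation by refreshing only one forward and one backward message per parameter update. We ask whether the resulting staleness also changes which maximum is found, and we show that it can. We derive the large-sample limit of the algorithm and a criterion for a stationary point to attract or repel it. In a correctly specified model with nonsingular Fisher information, the true parameter attracts if it is scalar. It attracts in every dimension once two lines of the algorithm are exchanged, and it can repel otherwise. Spurious maxima have no such protection. We construct correctly specified HMMs whose log-likelihood approximates any prescribed even shape outside an arbitrarily small neighborhood of the truth. For suitable shapes, every generalized EM algorithm started outside a small neighborhood of the truth stays outside it forever. The unmodified partial E step reaches the truth from every non-stationary start.

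## 1 Introduction

Hidden Markov models are usually fitted by the Baum–Welch algorithm, an instance of the EM algorithm (Dempster et al., 1977), or by numerical maximization of the likelihood. Both approaches are local. Baum–Welch has guarantees from a good initial value (Yang et al., 2017), but even mixture models have poor local maxima that persist with infinite data (Jin et al., 2016).

Sidrow et al. (2023) proposed a *partial E step* for long time series. Each stochastic gradient update refreshes the forward and backward messages at one random time and leaves the others stale. They proved that every stationary point of the likelihood is a fixed point of this scheme. They also observed that their methods tended to reach higher likelihoods than full-gradient baselines. These two findings suggest a question. All local maxima are fixed points, but does the partial E step treat the true one and the spurious ones alike?

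Existing theory does not address this. Incremental EM for independent data ascends a free energy (Neal and Hinton, 1998), and its global guarantees concern stationarity (Karimi et al., 2019). One-shot methods interleave forward, adjoint and parameter iterations, and have been analyzed for convergence at small step sizes (Bonazzoli et al., 2022). Heskes (2002) showed that loopy belief propagation can be unstable at a minimum of the Bethe free energy, but that result concerns inference at fixed parameters. The usual ways to leave a poor maximum add noise (Celeux and Diebolt, 1985), temper the E step (Ueda and Nakano, 1998), or add parameters. The last idea is closest to ours. Xu et al. (2018) remove spurious maxima of a two-component mixture by over-parameterization, and LeBlanc et al. (2019) detect spurious maxima by embedding the model in a larger one.

In this paper, we show that stale messages supply such an embedding for free. They are exact messages for an HMM whose parameter varies along the sequence. The truth remains optimal in this larger family, whereas a spurious maximum need not. To our knowledge, this gives the first proof that an incomplete E step can escape strict local maxima without changing the objective. The escape occurs in a deterministic limit, so it does not come from gradient noise.

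We first describe the algorithm and state four theorems. We then note their practical consequences and present the model behind the last theorem as a case study. Proofs are in the appendix.

## 2 Background

### 2.1 Hidden Markov Models

Let the parameter $\phi$ lie in an open convex set $\Phi\subseteq\mathbb R^d$. The hidden chain has $N$ states and starts at time $0$ from a fixed positive distribution $\alpha_0$. Its transition matrix $\Gamma_t(\phi)$ may depend on an observed covariate $z_t$. The observation $Y_t$ has density $f^{(i)}(\cdot\,;\phi)$ in state $i$. Define

$$
S_t(\phi)=\Gamma_t(\phi)\,\mathrm{diag}\big(f^{(1)}(Y_t;\phi),\dots,f^{(N)}(Y_t;\phi)\big),\qquad
\ell_T(\phi)=\tfrac1T\log\big[\alpha_0S_1(\phi)\cdots S_T(\phi)\mathbf 1^\top\big].
$$

Let $Q(\phi'\mid\phi)$ be the expected complete-data log-likelihood at $\phi'$ under the posterior at $\phi$. A *generalized EM* (GEM) step is any move from $\phi$ to $\phi'$ with $Q(\phi'\mid\phi)\ge Q(\phi\mid\phi)$. Such a step never decreases $\ell_T$. Baum–Welch takes GEM steps, as does the variant for which Sidrow et al. prove convergence.

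### 2.2 The Partial E Step

A full E step at $\phi^{(0)}$ initializes the messages $\hat\alpha_t,\hat\beta_t$ and a table of gradients $\widehat\nabla F_t$ with average $\widehat\nabla F$. Step $m$ draws $t=t_m$ uniformly from $\{1,\dots,T\}$, independently of the past, and does the following.

1. Set $\hat\alpha_t\leftarrow\hat\alpha_{t-1}S_t(\phi^{(m)})$.
2. If $t<T$, set $\hat\beta_t^\top\leftarrow S_{t+1}(\phi^{(m)})\hat\beta_{t+1}^\top$.
3. Compute $\hat g=-\nabla_\phi\log[\hat\alpha_{t-1}S_t(\phi)\hat\beta_t^\top]$ at $\phi^{(m)}$, holding the messages fixed.
4. Set $\phi^{(m+1)}=\phi^{(m)}-\lambda[\hat g-\widehat\nabla F_t+\widehat\nabla F]$.

SAGA (Defazio et al., 2014) then stores $\hat g$ in the table, while SVRG (Johnson and Zhang, 2013) does not. Our results hold for both.

The vector $\hat g$ equals the gradient of the weighted complete-data loss at time $t$. This is therefore the routine `VRSO-PE` of Sidrow et al. with the partial E step switched on. We call the order above the *original order*. The *symmetric order* exchanges lines 2 and 3.

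### 2.3 Regularity Conditions

We assume the following for every compact $\mathcal K\subset\Phi$.

1. The process $(z_t,Y_t)_{t\in\mathbb Z}$ is stationary and ergodic.
2. The densities are positive, and the entries of $\Gamma_t$ are bounded away from zero on $\mathcal K$, uniformly in $z_t$.
3. Each $\log S_t^{(i,j)}$ is $C^3$. Its derivatives of orders one to three are bounded on $\mathcal K$ by a function $B_t\ge1$ of $(z_t,Y_t)$ with finite moments of all orders.
4. The step size $\lambda=\lambda_T$ satisfies $\lambda T\to\infty$ and $\lambda\le T^{-\gamma}$ for some $\gamma>0$.

These conditions allow Gaussian emissions, and $\gamma$ may be arbitrarily small. Limits in probability are taken as $T\to\infty$, over the indices $t_m$, for almost every data sequence.

The model is *correctly specified at* $\phi^*$ if the observations follow it at $\phi^*$ given the covariates, and $\int f^{(i)}=1$ can be differentiated twice under the integral there.

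## 3 Stale Messages and Local Maxima

### 3.1 Large-Sample Limit

Let $\psi=(\psi_k)_{k\in\mathbb Z}$ be a sequence of parameters in a compact set. Define

$$
g_t^R(\psi)=-\nabla_{\psi_0}\log\big[\mathbf 1S_{t-R}(\psi_{-R})\cdots S_{t+R}(\psi_R)\mathbf 1^\top\big],\qquad G(\psi)=\lim_{R\to\infty}\mathbb E\,g_0^R(\psi).
$$

Appendix A shows that the limit exists. It also shows that $\ell_T$ converges, up to an additive constant, to a function $\ell$ with $\nabla\ell(\phi)=-G(\dots,\phi,\phi,\dots)$.

When the algorithm visits time $t$, the factor $S_{t+k}$ has reached it through $n_k$ earlier refreshes, where

$$
n_k=\begin{cases}k-1&\text{if }k\ge1\text{ and the order is the original one},\\ |k|&\text{otherwise}.\end{cases}
$$

Let $\tau_k$ be the sum of the first $n_k$ terms of a sequence of independent standard exponential variables. We use one sequence for $k<0$ and an independent one for $k>0$. Given a path $\bar\phi$ with $\bar\phi(s)=\phi^{(0)}$ for $s<0$, put

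$$
\mathcal G_s(\phi)=\mathbb E\,G(\psi),\qquad \psi_k=\begin{cases}\phi&\text{if }n_k=0,\\ \bar\phi(s-\tau_k)&\text{if }n_k\ge1.\end{cases}
$$

This is the average gradient after $sT$ steps. The function $\mathcal G_0$ depends only on $\phi^{(0)}$.

**Theorem 1.** *Let $x(u)$ solve $\dot x=-\mathcal G_0(x)$ in $\Phi$, with $x(0)=\phi^{(0)}$.*

(a) *The iterate $\phi^{(\lfloor u/\lambda\rfloor)}$ converges in probability to $x(u)$, uniformly on compact intervals of existence.*

(b) *Suppose $x(u)\to\bar\phi(0)$ as $u\to\infty$, where $\bar\phi:[0,n]\to\Phi$ is continuous and solves*
$$\mathcal G_s(\bar\phi(s))=0.\tag{1}$$
*Suppose the Jacobian of $\mathcal G_s$ at $\bar\phi(s)$ has positive definite symmetric part for every $s\le n$. Then $\phi^{(\lfloor sT\rfloor)}\to\bar\phi(s)$ in probability, uniformly on $[s_0,n]$ for each $s_0>0$.*

The parameter thus equilibrates quickly against nearly frozen messages, and then moves as they are replaced. The separation of time scales is of a standard kind (Borkar, 1997).

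### 3.2 Attracting and Repelling Points

Let $\phi^\circ$ be a stationary point of $\ell$ with nonsingular Hessian, and write $x_0=\phi^{(0)}-\phi^\circ$.

- We call $\phi^\circ$ *attracting* if there are $r,c,C>0$ with the following property. Whenever $|x_0|\le r$ and $n>0$, the iterate $\phi^{(\lfloor nT\rfloor)}$ converges in probability to a point within $Ce^{-cn}|x_0|$ of $\phi^\circ$.
- We call $\phi^\circ$ *repelling* if there are $r,C>0$ and $v\ne0$ with the following property. Whenever $|v^\top x_0|>C|x_0|^2$, there is an $n$ such that the iterates leave the ball of radius $r$ about $\phi^\circ$ within $nT$ steps, with probability tending to one.

The starts excluded in the second definition form a vanishing fraction of small balls about $\phi^\circ$. When $d=1$, the only nearby start excluded is $\phi^\circ$ itself.

Let $J_k=\partial G/\partial\psi_k$, evaluated at the constant sequence $\phi^\circ$, and define

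$$
H(w)=\sum_{k\in\mathbb Z}J_k\,w^{n_k},\qquad \mathbb D=\{w\in\mathbb C:|w-\tfrac12|\le\tfrac12\}.
$$

**Theorem 2.**

(a) *If $H(0)+H(0)^\top$ is positive definite and $\det H$ has no zero in $\mathbb D$, then $\phi^\circ$ is attracting.*

(b) *If $H(0)$ has an eigenvalue with negative real part, then $\phi^\circ$ is repelling. The same holds if $H(0)+H(0)^\top$ is positive definite and $\det H$ has a zero in the interior of $\mathbb D$.*

Since $H(1)=-\nabla^2\ell(\phi^\circ)$, local maximality is a condition at the single point $w=1$. The partial E step tests a whole disc.

### 3.3 The True Parameter

**Theorem 3.** *In (a) and (b), suppose that the order is symmetric or that every $J_k$ is a symmetric matrix. The latter always holds when $d=1$.*

(a) *If the model is correctly specified at $\phi^*$ with nonsingular Fisher information, then $\phi^*$ is attracting.*

(b) *If $\phi^\circ$ is not a local maximum and $H(0)$ is nonsingular, then $\phi^\circ$ is repelling.*

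(c) *There is a correctly specified HMM with $N=9$, $d=2$ and nonsingular Fisher information whose true parameter is repelling in the original order.*

Part (a) places no restriction on the amount of missing information or on how slowly the chain mixes. It rests on the information identity for the time-varying model, which makes $H$ a positive-real function in the symmetric order. Gan and Jiang (1999) used the information identity to test for a global maximum. Ljung (1977) used positive-real conditions to prove convergence of recursive estimators.

### 3.4 Escape From Spurious Maxima

Our main result shows that this selection can be complete. Write $\|\delta\|$ for the distance from $\delta$ to $2\pi\mathbb Z$.

**Theorem 4.** *Let $V$ be an even, $2\pi$-periodic $C^1$ function, and let $0<\varepsilon\le\frac12$. There are a constant $C_0>0$ and an HMM, $2\pi$-periodic in a scalar parameter and satisfying Conditions 1–3, such that the following hold for every true value $\phi^*$.*

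(a) *The point $\phi^*$ is the only global maximum of $\ell$ modulo $2\pi$, and*
$$|C_0\,\ell'(\phi^*+\delta)-V'(\delta)|<\varepsilon\quad\text{whenever }\|\delta\|\ge\varepsilon.$$

(b) *Let $I$ be a closed arc of length $2\varepsilon$ on which $\|\delta\|\ge\varepsilon$ and $|V'(\delta)|\ge\varepsilon$. Almost surely, for all large $T$, every GEM step is shorter than $\varepsilon$, and none crosses the midpoint of $\phi^*+I$ in the direction in which $V$ decreases.*

(c) *Run the partial E step, in either order, from any $\phi^{(0)}$ with $\ell'(\phi^{(0)})\ne0$. For each $n>0$, the iterate $\phi^{(\lfloor nT\rfloor)}$ converges in probability to a constant $\bar\phi(n)$. Moreover, $\|\bar\phi(n)-\phi^*\|\to0$ as $n\to\infty$.*

With $V(\delta)=\cos K\delta$ and $\varepsilon$ small, the likelihood has at least $K-1$ spurious maxima, each of which traps GEM.

With $V(\delta)=-\cos\delta$, the likelihood slopes away from the truth on nearly the whole circle. Apply (b) to the arcs $\pm[2\varepsilon,4\varepsilon]$. A GEM sequence that starts farther than $3\varepsilon$ from $\phi^*$ then never comes closer than $3\varepsilon$, however long it runs. The partial E step reaches $\phi^*$ in both cases.

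## 4 Practical Considerations

### 4.1 Order of the Updates

The original order uses a fresh factor on the right of time $t$ but not on the left. Theorem 3(c) shows that this asymmetry alone can drive the algorithm away from the truth. Exchanging lines 2 and 3 costs nothing and removes the defect. If the symmetric algorithm is repelled from a maximum, then that maximum is not the true parameter of a correctly specified model.

### 4.2 Periodic Full E Steps

The full algorithm of Sidrow et al. runs $M$ inner steps and accepts the result if the likelihood has not decreased. It then restarts from a full E step.

Theorem 4 carries over when $M=nT$ and $n$ is a large constant. Fix a neighborhood of $\phi^*$ and a non-stationary start. For large $n$, the value $\ell(\bar\phi(n))$ exceeds both $\ell(\phi^{(0)})$ and the supremum of $\ell$ outside the neighborhood. With probability tending to one, the first inner run is therefore accepted, and every later accepted value stays in the neighborhood.

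## 5 Case Study

### 5.1 Model Formulation

The model in Theorem 4 describes a hidden angle that rotates by an unknown amount $\phi$ at every second time step. The states are the $N=L+2$ equally spaced angles. The covariate $z_t$ alternates between $0$ and $1$, with a uniformly random phase. Define

$$
\kappa_L(u)=\frac{4^L\cos^{2L}(u/2)}{\binom{2L}{L}}=\sum_{|j|\le L}\frac{\binom{2L}{L+j}}{\binom{2L}{L}}e^{iju},\qquad
\Gamma_t^{(x,x')}=\frac1N\Big[\frac1L+\Big(1-\frac1L\Big)\kappa_L(x'-x-z_t\phi)\Big].
$$

These matrices are positive and doubly stochastic, and

$$
\mathbb E[e^{iX_t}\mid X_{t-1}]=\nu\,e^{i(X_{t-1}+z_t\phi)},\qquad \nu=\frac{L-1}{L+1}.
$$

There are two conditionally independent sensors. The first reports one of the $N$ angles, giving $y$ probability $[1+2\sigma\cos(y-X_t)]/N$, where $\sigma$ is small. The second is Gaussian with identity covariance and state-independent mean

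$$
\sqrt{\eta c_0}\,\big(\sqrt{v_j}\cos j\phi,\ \sqrt{v_j}\sin j\phi\big)_j,\qquad c_0=\sigma^4\nu^2(1+\nu^2)^2.
$$

Here $\eta>0$, and $W(\delta)=\sum_{j\ge1}v_j\cos j\delta$ is a trigonometric polynomial with $v_j\ge0$. The second sensor measures $\phi$ ambiguously and sets the shape of the likelihood. No part of the model depends on $\phi^*$.

### 5.2 Case Study Results

Put $q=\nu^4$ and $\delta=\phi-\phi^*$. Appendix D shows that the first sensor acts, to leading order in $\sigma$, through the complex number

$$
Z(\delta)=\frac{e^{i\delta}}{(1-qe^{i\delta})^2}.
$$

It contributes $c_0\operatorname{Im}Z$ to $-\ell'$, and $c_0\operatorname{Re}Z$ to the frozen-message curvature $H(0)$.

As $q\to1$, $Z(\delta)$ tends to the negative real number $-1/(4\sin^2(\delta/2))$. Away from the truth, the first sensor therefore has almost no effect on the slope of the likelihood. Yet it makes $H(0)$ negative, whatever the sign of $\ell''$, so the spurious maxima there repel. The proof follows the iterates after they leave and shows that they cannot settle or cycle anywhere except at the truth.

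## 6 Discussion

A partial E step is usually regarded as an approximation to a full one. Our results show that it can be a different optimizer. It has the same fixed points, but it also tests them against time-varying alternatives. In the symmetric order the truth passes this test, and in the models of Theorem 4 the algorithm ends nowhere else.

The results have limits. Not every spurious maximum is rejected: if $\Gamma_t$ always has identical rows, then $H$ is constant and every nondegenerate local maximum attracts. The case study is a designed one-parameter model with a weak signal, and the required $T$ may be very large. It separates general-purpose optimizers and is not statistically hard, since lag-product frequency estimators (as in Kay, 1989) also apply to it.

Our limit uses a step size that shrinks with $T$ and indices sampled with replacement. We have therefore not shown that this mechanism explains the experiments of Sidrow et al. Evaluating $H$ at the maxima of such fitted models would be a direct way to investigate that.

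## Appendix A: Proof of Theorem 1

Parameters lie in a compact convex set $\mathcal K\subset\Phi$. The constants $C<\infty$ and $\rho<1$ may change from line to line. The first lemma uses the standard minorization of the posterior chain (Douc et al., 2004).

**Lemma 1.** *Let $\Lambda=\log[a\prod_tS_t(\psi_t)\,b^\top]$ over a finite window, with $a,b$ positive. Suppose the derivatives of $\log S_t^{(i,j)}$ of orders $1,\dots,p$ are bounded by $B_t$. Then every derivative of $\Lambda$ of order $p$, taken at times $k_1,\dots,k_p$, is bounded by*
$$C\rho^{\max k_i-\min k_i}\prod_iB_{k_i}.$$
*Changing the window, or the vectors $a,b$, at distance at least $R$ from these times changes the derivative by at most $C\rho^R\prod_iB_{k_i}$.*

*Proof.* Under the posterior, the hidden states form a Markov chain with transition probabilities
$$\frac{\Gamma_t^{(i,j)}v^{(j)}}{\sum_l\Gamma_t^{(i,l)}v^{(l)}}\ \ge\ \big(\min\Gamma_t\big)\frac{v^{(j)}}{\sum_lv^{(l)}},$$
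for a positive vector $v$ that does not depend on $i$. The reversed chain satisfies the same kind of bound. Both chains therefore couple geometrically fast.

Each derivative of $\Lambda$ is a finite sum of joint cumulants of derivatives of the variables $\log S_{k_i}^{(X_{k_i-1},X_{k_i})}$. Split the times at their largest gap, which is at least $(\max k_i-\min k_i)/(p-1)$ when $p\ge2$. A cumulant is a polynomial in moments and vanishes if the two groups are independent. Coupling gives the first bound.

A change at the left end alters only the initial law of the forward chain. A change at the right end alters only that of the reversed chain. This gives the second bound. ∎

Hence $G$ exists, and its derivatives are limits of finite-window derivatives. Writing $\partial_k=\partial/\partial\psi_k$, we have

$$
\|\partial_kG\|\le C\rho^{|k|},\qquad\|\partial_j\partial_kG\|\le C\rho^{|j|+|k|}.\tag{2}
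$$

Each $g_t^R$ is Lipschitz with a stationary integrable constant. The ergodic theorem therefore gives $T^{-1}\sum_tg_t^R\to\mathbb Eg_0^R$ uniformly in $\psi$, almost surely. Taking $\psi$ constant shows that $\nabla\ell_T\to\nabla\ell$ uniformly on $\mathcal K$.

For a path that is continuous on $[0,n]$, dominated convergence shows that $\mathcal G_s(\phi)$ and its Jacobian are continuous in $(s,\phi)$. By Borel–Cantelli, $B^*:=\max_{t\le T}B_t=T^{o(1)}$ almost surely.

We next describe the stale messages. Extend the independent indices $t_m$ to $m<0$, with $\phi^{(m)}=\phi^{(0)}$ there. Fix a step $m$ and a time $t$, and set $m_k=m$ when $n_k=0$. Define the other $m_k$ recursively.

- For $k<0$, $m_k$ is the last step before $m_{k+1}$ that drew $t+k$.
- For $k>0$, $m_k$ is the last step before $m_{k-1}$ that drew $t+k-1$.

Unrolling lines 1 and 2 shows the following. If step $m$ draws $t$, then $\hat g$ is exactly the negative log-likelihood gradient, in the parameter at time $t$, of the HMM that uses $\phi^{(m_k)}$ at time $t+k$.

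Let $\bar g_m(\phi)$ be the average of these gradients over $t$, with $\phi$ in the positions where $n_k=0$. Let $\tilde g_m(\phi)$ be the same average with $\bar\phi(m_k/T)$ in place of $\phi^{(m_k)}$ in the other positions. Put $e_j=|\phi^{(j)}-\bar\phi(j/T)|$.

**Lemma 2.** *There are data-dependent weights $U_t$ with bounded averages such that*
$$|\bar g_m(\phi)-\tilde g_m(\phi)|\le D_m:=\frac1T\sum_{0\le j<m}U_{t_j}e_j.$$

*Proof.* By Lemma 1, the term for time $t$ changes by at most $C\sum_{k:n_k\ge1}\rho^{|k|}B_tB_{t+k}e_{m_k}$, where $e_j=0$ for $j<0$. For fixed $k$, the step $m_k$ determines $t$ through the index drawn at that step. Each step therefore occurs at most once for each $k$. We may take $U_t=C\sum_k\rho^{|k|}(B_tB_{t-k}+B_{t+1}B_{t+1-k})$, which is stationary and integrable. ∎

**Lemma 3.** *For a fixed path that is continuous on $[0,n]$,*
$$\max_{m\le nT}\ \sup_{\phi\in\mathcal K}|\tilde g_m(\phi)-\mathcal G_{m/T}(\phi)|\to0\quad\text{in probability.}$$

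*Proof.* By Lemma 1, we may replace each gradient by $g_t^R$ and discard times within $R$ of either end. The cost is $C\rho^R+o(1)$, and we let $R\to\infty$ at the end.

Changing one index $t_j$ now affects at most $4R+2$ terms, each by at most $CB^*/T$. McDiarmid's inequality bounds the probability of any fixed deviation from the mean by $C\exp(-cT/B^{*2})$. A union bound over $m$ and a finite net in $\phi$ gives uniform concentration.

The law of $((m-m_k)/T)_{|k|\le R}$ does not depend on $t$ or $m$. It converges to the law of $(\tau_k)_{|k|\le R}$, because the rescaled visits to finitely many times converge to independent Poisson processes. The nonzero delays have densities, so the jump of the path at $0$ does not matter. The uniform ergodic theorem now identifies the limit of the mean along every sequence $m/T\to s$. This limit is continuous, so the convergence is uniform. ∎

We now prove Theorem 1.

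*Proof.* For (a), take $\bar\phi\equiv\phi^{(0)}$. Let $\mathcal K$ contain a neighborhood of the flow and the path. The estimates below hold until the first exit from $\mathcal K$. Single steps have size $O(\lambda B^*)\to0$, so the estimates also show that an exit has vanishing probability.

The control variate has conditional mean zero. Thus
$$\phi^{(m+1)}=\phi^{(m)}-\lambda[\bar g_m(\phi^{(m)})+\zeta_m],$$
where $\zeta_m$ is a martingale difference bounded by $CB^*$.

Fix $U$, and consider windows of at most $U/\lambda$ steps. We have $\lambda B^{*2}\log T\to0$. Azuma's inequality and a union bound therefore show that $\lambda\sum\zeta_j$ is $o_P(1)$, uniformly over all such windows before step $nT$. Also, $s=m/T$ changes by $o(1)$ within a window. By Lemmas 2 and 3 and Gronwall's inequality, for $l\le U/\lambda$,

$$
\big|\phi^{(m+l)}-x_m(\lambda l)\big|\le o_P(1)+C_UD_{m+l},\tag{3}
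$$

where $x_m$ is the flow of $-\mathcal G_{m/T}$ started at $\phi^{(m)}$. In the first window, $\mathbb ED_l\le CU/(\lambda T)\to0$. This proves (a).

For (b), fix a small $\varepsilon>0$. By (a), $e_{m_0}\le\varepsilon+o_P(1)$ at $m_0=\lfloor U_0/\lambda\rfloor$ for some $U_0$. Moreover, $D_{m_0}=o_P(1)$.

The Jacobian condition gives $r,U_1>0$ with the following property. For every $s\le n$, the flow of $-\mathcal G_s$ started within $r$ of $\bar\phi(s)$ never increases its distance to $\bar\phi(s)$, and halves it in time $U_1$. Apply (3) on successive windows with $U=U_1$. As long as the errors after step $m_0$ stay below $r$, we obtain $e_m\le\varepsilon+o_P(1)+CD_m$, with $C$ independent of $\varepsilon$. The discrete Gronwall inequality gives

$$
e_m\le(\varepsilon+o_P(1))\exp\Big(\frac CT\sum_{j<nT}U_{t_j}\Big).
$$

The exponent is bounded in probability and $\varepsilon$ is arbitrary, which proves (b). ∎

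## Appendix B: Proof of Theorem 2

**Lemma 4.** *Suppose $\bar\phi(0)$ is a zero of $\mathcal G_0$ with nonsingular Jacobian. Then (1) has a unique continuous solution from this point. It continues as long as it stays in a compact subset of $\Phi$ and the inverse Jacobian stays bounded.*

*Proof.* The nonzero delays have densities bounded by one. By (2), changing the path from $\bar\phi$ to $\bar\phi'$ changes $\mathcal G_s$ by at most $C\int_0^s|\bar\phi-\bar\phi'|$.

Suppose the solution is known up to $s_1$, with Jacobian $A$ there. The map $\bar\phi(s)\mapsto\bar\phi(s)-A^{-1}\mathcal G_s(\bar\phi(s))$ is then a contraction on a small ball of continuous extensions to a short interval.

At a finite endpoint $s_*$, we have $\mathcal G_s\to\mathcal G_{s_*}$ in $C^1$. The limit points of the solution form a connected set of nonsingular, hence isolated, zeros of $\mathcal G_{s_*}$. So the solution has a limit and can be extended. ∎

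We now prove Theorem 2.

*Proof.* Suppose first that $H(0)+H(0)^\top$ is positive definite. While all parameters lie in a small ball about $\phi^\circ$, the Jacobians are close to $H(0)$, so $\mathcal G_s$ is strongly monotone. Since $\mathcal G_0(\phi^{(0)})=O(|x_0|)$, the initial flow converges to a zero within $C|x_0|$ of $\phi^\circ$. Theorem 1 and Lemma 4 then apply until the path leaves the ball.

Put $y(s)=\bar\phi(s)-\phi^\circ$, so that $y(s)=x_0$ for $s<0$. Taylor's formula and (2) turn (1) into

$$
H(0)y(s)+\int_0^\infty h(u)y(s-u)\,du+\mathcal R(s)=0,\qquad
h(u)=\sum_{k:n_k\ge1}J_k\frac{u^{n_k-1}e^{-u}}{(n_k-1)!}.\tag{4}
$$

For some $\beta>0$,

$$
\|h(u)\|\le Ce^{-\beta u},\qquad|\mathcal R(s)|\le C|y(s)|^2+C\int_0^\infty e^{-\beta u}|y(s-u)|^2du.\tag{5}
$$

With hats denoting Laplace transforms, set $D(z)=H(0)+\hat h(z)=H(1/(1+z))$. The map $z\mapsto1/(1+z)$ sends $\operatorname{Re}z\ge0$ onto $\mathbb D\setminus\{0\}$, and $D(z)\to H(0)$ at infinity.

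*Part (a).* Here $D$ is invertible on $\operatorname{Re}z\ge-c$ for some $c\in(0,\beta)$. We use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2). It states that if $k\in L^1(0,\infty)$ is matrix-valued and $I+\hat k(z)$ is invertible for $\operatorname{Re}z\ge0$, then $y+k*y=f$ is solved by $y=f-k_1*f$ for a fixed $k_1\in L^1$.

Apply it to $k(u)=e^{cu}H(0)^{-1}h(u)$. By (5), the continuous function $X(s)=\sup_{0\le u\le s}e^{cu}|y(u)|$ satisfies
$$X(s)\le C|x_0|+CX(s)^2,\qquad X(0)\le C|x_0|.$$
For small $x_0$, continuity forces $X(s)\le2C|x_0|$ for all $s$. Theorem 1(b) completes the proof.

*Part (b), second case.* There are $z_0$ with $\operatorname{Re}z_0>0$ and $p\ne0$ with $p^*D(z_0)=0$. Suppose the path stays within a small radius $r$ of $\phi^\circ$ forever. Then $\xi=y-x_0$ is bounded, and (4) gives

$$
D(z)\hat\xi(z)=-H(1)x_0/z-\hat{\mathcal R}(z),\qquad\operatorname{Re}z>0.\tag{6}
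$$

Choose $0<\mu<\operatorname{Re}z_0/2$ so that $D^{-1}$ is bounded on the line $\operatorname{Re}z=\mu$. This is possible because $\det D$ has finitely many zeros in the right half-plane. Let $\|f\|_\mu^2=\int_0^\infty e^{-2\mu s}|f|^2ds$. Plancherel's theorem, (5) and Young's inequality give

$$
\|\xi\|_\mu\le C|x_0|+C\|\mathcal R\|_\mu\le C|x_0|+Cr\|\xi\|_\mu.
$$

For small $r$, it follows that $\|\xi\|_\mu\le C|x_0|$. By (5) again,
$$|\hat{\mathcal R}(z_0)|\le\int_0^\infty e^{-2\mu s}|\mathcal R(s)|\,ds\le C|x_0|^2.$$
Multiplying (6) at $z_0$ by $p^*$ yields $|p^*H(1)x_0|\le C|x_0|^2$.

Since $H(1)$ is invertible, the real or imaginary part of $p^*H(1)$ is a nonzero vector $v^\top$. Enlarge $C$ so that $|v^\top x_0|>C|x_0|^2$ also forces $x_0$ to be small. For such starts the path leaves the ball, and by Theorem 1(b) so do the iterates.

*Part (b), first case.* Let $\xi(u)=x(u)-\phi^{(0)}$ follow the initial flow. Then
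$$\dot\xi+H(0)\xi=-H(1)x_0-\mathcal R,\qquad|\mathcal R|\le C(|x_0|^2+|\xi|^2).$$
If the flow stays in the ball, (6) holds with $D(z)=zI+H(0)$. This matrix is singular at a point with positive real part. The same argument applies, with Theorem 1(a) in place of 1(b). ∎

## Appendix C: Proof of Theorem 3

The next lemma justifies the weak-signal expansions here and in Appendix D.

**Lemma 5.** *Suppose $Y_t$ takes $K$ values with probabilities $[1+\sigma h(X_t,y)]/K$, where $\sum_yh(x,y)=0$. Suppose $\phi$ enters only through $\Gamma_t$, with derivatives of all orders bounded on compact sets, and that the model is correctly specified. For small $\sigma$ and each $p$, the $p$th $\sigma$-derivatives of $\mathbb Eg_0^R$ and $\partial_k\mathbb Eg_0^R$ are bounded by $C$ and $C\rho^{|k|}$, respectively. The bounds are uniform in $R$, $\psi$ and $\phi^*$ on compact sets.*

*Proof.* Give each time $j$ its own value $\sigma_j$ in the fitted model and its own value $\sigma_j'$ in the generating model. Lemma 1 covers derivatives in $\sigma_j$, viewed as another coordinate of $\psi_j$.

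A derivative in $\sigma_j'$ replaces the conditional law of $Y_j$ by a signed measure of total mass zero. The result is bounded by the oscillation of the integrand in $Y_j$. Interpolating linearly between $h(\cdot,y)$ and $h(\cdot,y')$ expresses this oscillation through one more derivative at time $j$, which Lemma 1 also covers.

Applying this at the time farthest from $0$ bounds any mixed derivative by $C\rho^{\max|j|}$, where the maximum runs over the times involved. Summing over the times of the $p$ derivatives in $\sigma$ proves the lemma. ∎

We may therefore expand in $\sigma$ on a finite window and then let $R\to\infty$. On a window, $\mathbb Eg_0^R$ is the $\psi_0$-gradient of the Kullback–Leibler divergence from the true law. This holds whenever the true hidden distribution is uniform, as it is in both applications. If the true and fitted densities relative to the uniform law are $1+\sigma^jA_*+O(\sigma^{j+1})$ and $1+\sigma^jA_\psi+O(\sigma^{j+1})$, then

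$$
\mathrm{KL}=\tfrac12\sigma^{2j}\,\mathbb E_{\rm unif}(A_\psi-A_*)^2+O(\sigma^{2j+1}).\tag{7}
$$

We now prove Theorem 3.

*Proof of (a).* Consider a finite window with the true initial law, conditionally on the covariates. At the constant sequence $\phi^*$, the score of the time-varying model has mean zero. Its covariance equals the expected negative Hessian.

Let the window grow. Lemma 1 and stationarity show that $\nabla\ell(\phi^*)=0$, that $J_{-k}=J_k^\top$, and that the block Toeplitz matrix $(J_{t-s})$ is positive semidefinite. Hence
$$J(\omega)=\sum_kJ_ke^{ik\omega}\succeq0\quad\text{for all }\omega.$$
Also, $J(0)=H(1)$ is the Fisher information, which is positive definite.

In the symmetric order, the Hermitian part of $H(e^{i\omega})$ is $[J(\omega)+J(-\omega)]/2$. For $v\ne0$, the harmonic function $\operatorname{Re}v^*H(w)v$ is thus nonnegative on the unit circle and positive at $w=1$. It is therefore positive in the open unit disc, which contains $\mathbb D\setminus\{1\}$. Theorem 2(a) applies.

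In the original order with symmetric $J_k$, the function $J(\omega)$ is even. Summing geometric series gives, for $|w|<1$,

$$
v^*H(w)v=\frac{1-w}{2\pi}\int_{-\pi}^{\pi}\frac{(1+\cos\omega)\,v^*J(\omega)v}{1-2w\cos\omega+w^2}\,d\omega.
$$

The denominators fill a line segment that avoids $0$. Their reciprocals therefore lie in an open half-plane bounded by a line through $0$. The numerator is nonnegative and not identically zero, so the integral is nonzero. At $w=0$ it is positive. Theorem 2(a) applies again.

*Proof of (b).* The identity $J_{-k}=J_k^\top$ needs only stationarity, so $H(w)$ is real symmetric for real $w$. If $H(0)$ has a negative eigenvalue, Theorem 2(b) applies directly. Otherwise $H(0)$ is positive definite, while $H(1)$ has a negative eigenvalue. The smallest eigenvalue then vanishes somewhere in $(0,1)$, and Theorem 2(b) applies.

*Proof of (c).* Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi^*=0$. Take the product of two independent HMMs, indexed by $j=1,2$, whose states and observations are cube roots of unity. Their transition and emission probabilities are

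$$
\tfrac13\big(1+2\operatorname{Re}[(\nu_jx+\phi)\bar x']\big)\qquad\text{and}\qquad\tfrac13\big(1+2\sigma b_j\operatorname{Re}[x\bar y]\big).
$$

Here $\nu_1=\vartheta$ and $\nu_2=\vartheta e^{2\pi i/3}$, with $0<\vartheta<1$, and $b_2=1$. All entries are positive for small $\phi$ and $\sigma$. The function $G$ is the sum of the contributions of the two chains.

In chain $j$, $\mathbb E_\psi X_t=\sum_{k\le t}\nu_j^{t-k}\psi_k$. By (7), its divergence is $\sigma^2b_j^2\sum_t|\mathbb E_\psi X_t|^2+O(\sigma^3)$. Its leading contribution to $G$, as a complex number, is

$$
\frac{2\sigma^2b_j^2}{1-\vartheta^2}\Big[\sum_{k\le0}\nu_j^{|k|}\psi_k+\sum_{k\ge1}\bar\nu_j^{\,k}\psi_k\Big].
$$

By Lemma 5, $(1-\vartheta^2)H(w)/(2\sigma^2)$ converges uniformly on $|w|\le1$ as $\sigma\to0$. The limit has eigenvalues $p(w)$ and $\overline{p(\bar w)}$, where

$$
p(w)=\sum_{j}b_j^2\Big[\frac1{1-\nu_jw}+\frac{\bar\nu_j}{1-\bar\nu_jw}\Big].
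$$

We have $\operatorname{Re}p(0)>0$ and $p(1)>0$. Hence $H(0)+H(0)^\top$ and $H(1)$ are positive definite for small $\sigma$.

At $\vartheta=1$, with $w=1/(1+z)$, the equation $p(w)=0$ becomes
$$\frac{z^2}{z^2+3z+3}=2b_1^2e^{-2\pi i/3}.$$
It has a root $z=\sqrt6\,b_1e^{-i\pi/3}+O(b_1^2)$, which has positive real part for small $b_1>0$. Fix such a $b_1$. By Hurwitz's theorem, a zero in the interior of $\mathbb D$ persists for $\vartheta$ near $1$, and then persists in $\det H$ for small $\sigma$. Theorem 2(b) applies. ∎

## Appendix D: Proof of Theorem 4

The model of Section 5.1 satisfies Conditions 1–3. In particular, $(z_t,X_t)$ is an irreducible stationary chain and is therefore ergodic. By periodicity, all bounds below are uniform in the parameters.

**Lemma 6.** *With $\delta_k=\psi_k-\phi^*$,*
$$
G(\psi)/c_0=\operatorname{Im}\sum_{p,p'\ge0}q^{p+p'}\exp\Big(i\sum_{j=-p}^{p'}\delta_{2j}\Big)+\mathcal E(\psi),\qquad\mathcal E(\psi)=-\eta W'(\delta_0)+\mathcal E_1(\psi).\tag{8}
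$$
*For fixed $L$, both $\sup|\mathcal E_1|$ and $\sum_k\sup|\partial_k\mathcal E_1|$ are $O(\sigma)$. Moreover, $\mathcal E$ vanishes at the constant sequence $\phi^*$.*

*Proof.* The Gaussian sensor multiplies $S_t$ by a scalar. It adds $\eta c_0\sum_jv_j(1-\cos j\delta_t)$ to the divergence at time $t$, which gives the term in $W'$.

For the first sensor, the hidden states are uniform. The density relative to the uniform law is therefore
$$
1+2\sigma^2\sum_{s<t}\nu^{t-s}\cos\Big(y_t-y_s-\sum_{s<u\le t}z_u\psi_u\Big)+O(\sigma^3).
$$
Different pairs $(s,t)$ give orthogonal terms. By (7), the divergence is
$$
2\sigma^4\sum_{s<t}\nu^{2(t-s)}\Big[1-\cos\sum_{s<u\le t}z_u\delta_u\Big]+O(\sigma^5).
$$

Its derivative in $\psi_0$ vanishes unless $z_0=1$, which has probability $1/2$. In that case, group the terms with $s\in\{-2p-1,-2p-2\}$ and $t\in\{2p',2p'+1\}$. They share the same cosine and have total weight $\nu^2(1+\nu^2)^2q^{p+p'}$. This gives (8), and Lemma 5 bounds the remainder. The last claim holds because the score has mean zero at the truth. ∎

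We now prove Theorem 4.

*Choice of constants and proof of (a).* Choose a cosine polynomial whose derivative is within $\varepsilon/4$ of $V'$. Add $A\kappa_{L'}$, where $A$ exceeds the absolute values of its coefficients. The cosine coefficients of $\kappa_{L'}$ are nonnegative, and each nonconstant one tends to $2$ as $L'\to\infty$. Its derivative tends to zero uniformly on $\|\delta\|\ge\varepsilon$. For large $L'$, dropping the constant term gives $W$ with all $v_j\ge0$, with $v_1>0$, and with $|W'-V'|<\varepsilon/2$ on $\|\delta\|\ge\varepsilon$.

Choose $\eta$ so that $\eta\sum_jj^2v_j\le1/50$, and put $C_0=1/(\eta c_0)$. At a constant sequence, (8) gives

$$
C_0\,\ell'(\phi^*+\delta)=W'(\delta)-\frac{(1-q^2)\sin\delta}{\eta\,|1-qe^{i\delta}|^4}+O(\sigma/\eta).
$$

Take $L$ so large that the middle term is below $\varepsilon/4$ on $\|\delta\|\ge\varepsilon$. Then take $\sigma$ so small that the last term is below $\varepsilon/4$ and

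$$
\sup|\mathcal E|\le\tfrac1{25},\qquad\sum_k\sup|\partial_k\mathcal E|\le\tfrac1{25}.\tag{9}
$$

This proves the inequality in (a). The first sensor has a nonnegative divergence rate, so
$$\ell(\phi^*)-\ell(\phi^*+\delta)\ge\eta c_0v_1(1-\cos\delta).$$
Hence the global maximum is unique.

*Proof of (b).* The derivative in $\sigma$ of a posterior probability of $(X_{t-1},X_t)$ is a sum of covariances. By the coupling in Lemma 1, this sum is bounded uniformly in $t$, $T$, $\phi$ and the data. Each increment $X_t-X_{t-1}$ therefore has posterior law within $O(\sigma)$ of its prior law.

Let $K(\phi,\phi')$ be the divergence between the prior increment laws when $z_t=1$. The Gaussian sensor contributes $O(\sigma^4)+o(1)$ to differences of $Q/T$, by the law of large numbers. Thus, uniformly in $\phi$ and $\phi'$,

$$
T^{-1}[Q(\phi'\mid\phi)-Q(\phi\mid\phi)]=-\tfrac12K(\phi,\phi')+O(\sigma)+o(1).
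$$

The increment law has first Fourier coefficient $\nu e^{i\phi}$. So $K$ is bounded away from zero on $\|\phi'-\phi\|\ge\varepsilon$. After decreasing $\sigma$ if necessary, every GEM step is shorter than $\varepsilon$ for large $T$.

A step across the midpoint of $\phi^*+I$ therefore has both ends in that arc. By (a) and uniform convergence, $\ell_T'$ has the sign of $V'$ there for large $T$. A crossing in the direction of decreasing $V$ would lower $\ell_T$, which is impossible.

*Proof of (c).* We solve (1) for all time and show that the solution tends to the truth.

*Step 1: reduction to two amplitudes.* Write $\delta(s)=\bar\phi(s)-\phi^*$. Let $\pi_j$ be the sum of the first $j$ terms of a standard exponential sequence. Define

$$
a(s)=\mathbb E\sum_{p\ge0}q^p\exp\Big(i\sum_{j=1}^p\delta(s-\pi_{2j})\Big),\qquad
c(s)=\mathbb E\sum_{p\ge0}q^p\exp\Big(i\sum_{j=1}^p\delta(s-\pi_{2j-1})\Big).
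$$

Conditioning on $\pi_1$ gives $a(s)=\mathbb E\,c(s-\pi_1)$ and $c(s)=1+q\,\mathbb E[e^{i\delta(s-\pi_1)}a(s-\pi_1)]$. Hence, for $s>0$,

$$
\dot a=c-a,\qquad\dot c=1-c+qe^{i\delta}a.\tag{10}
$$

For $s\le0$, both amplitudes equal $1/(1-qe^{i(\phi^{(0)}-\phi^*)})$, which has real part greater than $1/2$.

Let $b=c$ in the original order and $b=a$ in the symmetric order. The left and right delays are independent, so (8) and (9) give

$$
\mathcal G_s(\phi^*+x)/c_0=|ab|\sin\chi+\mathcal E_s(x),\qquad\chi=x+\arg a+\arg b,
$$

where $|\mathcal E_s|\le1/25$ and $|\mathcal E_s'|\le1/25$.

*Step 2: the solution exists for all time.* Suppose $\operatorname{Re}a\ge1/2$ and $\operatorname{Re}c\ge1/2$, so that $|ab|\ge1/4$. Then every zero of $\mathcal G_s$ lies in one of the two arcs where $|\sin\chi|\le1/2$. On these arcs, the derivative of $\mathcal G_s/c_0$ has the sign of $\cos\chi$ and absolute value at least $\sqrt3/8-1/25>1/6$. The function changes sign across each arc.

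There are thus exactly two zeros on the circle. The one near $\chi=0$ attracts the flow of $-\mathcal G_s$, and the other repels it. Since $\mathcal G_0(\phi^{(0)})=-\ell'(\phi^{(0)})\ne0$, the initial flow converges to the attracting zero. Lemma 4 continues this zero while the two real parts stay at least $1/2$.

Write $\mathcal E_s$ for $\mathcal E_s(\delta(s))$. Along the solution, take $\chi$ modulo $2\pi$ near $0$. Then $|\chi|\le2|\mathcal E_s|/|ab|\le8|\mathcal E_s|$. Since $e^{i\delta}a=e^{i\chi}|a|\bar b/|b|$, equation (10) becomes

$$
\dot c=1-c+q\frac{|a|}{|b|}\bar b+\zeta,\qquad|\zeta|\le|a||\chi|\le4|\mathcal E_s|\le\tfrac4{25}.\tag{11}
$$

Suppose $\operatorname{Re}c$ reached $1/2$ for a first time. Then $\operatorname{Re}a\ge1/2$ up to that time, because $a$ is an average of past values of $c$. Equation (11) would give $\operatorname{Re}\dot c\ge\frac12-\frac4{25}>0$, a contradiction.

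Both real parts therefore stay above $1/2$, and the path stays bounded. The solution exists for all $s$, and Theorem 1(b) applies on every interval $[0,n]$.

*Step 3: the solution tends to the truth.* Let $\Delta=\limsup_{s\to\infty}\|\delta(s)\|$. The function $\mathcal E$ is periodic in each coordinate and vanishes at the truth. So (9) and Fatou's lemma give $\limsup|\mathcal E_s|\le\Delta/25$. Hence
$$\limsup|\zeta|\le4\Delta/25,\qquad\limsup|\chi|\le8\Delta/25.$$

Put $a_2=\operatorname{Im}a$ and $c_2=\operatorname{Im}c$. In the original order, (11) gives
$$\dot c_2=-(1+q|a|/|c|)\,c_2+\operatorname{Im}\zeta.$$
In the symmetric order, (10) and (11) give
$$\frac{d}{ds}(c_2^2+qa_2^2)=-2(c_2^2+qa_2^2)+2c_2\operatorname{Im}\zeta.$$
In both cases, $\limsup|c_2|\le\limsup|\zeta|$. Since $\dot a_2=c_2-a_2$, the same bound holds for $a_2$.

Finally, $|\arg a|\le2|a_2|$ and $|\arg c|\le2|c_2|$, because the real parts exceed $1/2$. From $\delta\equiv\chi-\arg a-\arg b$ modulo $2\pi$, we obtain

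$$
\Delta\le\frac{8\Delta}{25}+\frac{8\Delta}{25}+\frac{8\Delta}{25}=\frac{24}{25}\Delta.
$$

As $\Delta\le\pi$, it follows that $\Delta=0$. ∎
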